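# Sharp Coverage Bounds for Confidence-Based Global Two-Safety with Independent Log-Concave Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence-based global 2-safety protects only the inputs on which a network is confident. We bound the probability of these inputs, the *coverage*, for networks of any size whose features are independent and log-concave. Suppose that no class is predicted with probability above $1/n$. For uniform inputs on a unit cube of any dimension and tolerance $\epsilon\le 1/4$, the coverage is at most $(1-2\epsilon)^{\log_2 n}$. A ReLU network attains this value when $n$ is a power of two and there are at least $\log_2 n$ features. For standard Gaussian inputs with at least $n$ features and $\epsilon\le1$, the optimal coverage is $\exp(-2\epsilon(\sqrt{2\ln n}+O(1)))$. This exponent is asymptotically twice the one given by Gaussian isoperimetry. Both results follow from an inequality that reduces the problem to intervals of a single feature. For uniform inputs, we also derive a lower bound on the sum of classification and calibration error.

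## 1 Introduction

A formal guarantee for a deep neural network (DNN) is useful to the extent that it applies to the inputs the network receives. Local robustness concerns one input at a time. Robustness at all real-valued inputs holds only for constant classifiers. A global specification must therefore exempt some inputs, and we ask how many.

**Confidence-based 2-safety.** Athavale et al. [1] exempt the inputs on which the softmax confidence is at most a threshold $\kappa$. Every other input must keep its class when each feature moves by at most a given tolerance. They verify this property by self-composition and an abstraction of softmax. Later work improves the abstraction and the scalability [2, 3], and Kabaha and Drachsler-Cohen [4] compute minimal thresholds for a related property.

Two issues raised in [1] motivate our work. The first is that the method handles only a few classes, because its softmax error grows with their number. The second is that a network can satisfy the property vacuously, by rarely being confident. This is treated in [1] as a separate matter of calibration. We show that, for natural input distributions, the issues are linked by the specification itself. As the number of balanced classes grows, every 2-safe network becomes almost vacuous, whichever verifier is used.

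**Concentration bounds.** Known limits on the robustness of arbitrary classifiers apply an isoperimetric or concentration inequality to each class and add up the results [5–8]. For $n$ equally likely classes and Gaussian inputs, Fawzi et al. [5] bound the probability of $\epsilon$-robust inputs by $\exp(-(1+o(1))\epsilon\sqrt{2\ln n})$. Their bound is for Euclidean perturbations, so it also applies to the larger boxes of [1]. On the cube, the inequality of Bollobás and Leader [9] leads to a bound $n^{-e\epsilon+O(\epsilon^2)}$.

Neither leading term can be improved by looking at one class at a time. A half-space attains the first, and a corner cube of side $1/e$ attains the second. Such arguments ignore that the classes must also be disjoint. Results on several sets include the Gaussian multi-bubble theorem [10], which concerns Euclidean perimeter, and spectral concentration bounds [11]. They do not determine the optimum for a positive coordinatewise tolerance.

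**Our contributions.** We determine this optimum in the following senses.

- For independent log-concave features, a weighted form of coverage is maximized by thresholding each feature separately (Theorem 2).
- For uniform inputs and $\epsilon\le1/4$, the optimal dimension-free bound is $n^{-\gamma}$ with $\gamma=-\log_2(1-2\epsilon)$. The leading term of the exponent thus improves from $2.718\epsilon$ to $2.885\epsilon$. The bound is attained for powers of two, and for $\epsilon<1/4$ we identify the decision regions of all networks that attain it (Theorem 3).
- For Gaussian inputs and $\epsilon\le1$, we asymptotically double the exponent of [5] for coordinatewise perturbations, in every dimension. With $s^r$ classes and $rs$ features, the exponent improves by a factor tending to $2\sqrt r$ as $s\to\infty$. ReLU networks match both exponents (Theorem 4).
- For uniform inputs, balanced labels and $\epsilon\le1/4$, we quantify the conflict between 2-safety, accuracy and calibration (Theorem 5).

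Our method charges each class to an auxiliary product measure, which differs from the input distribution and accounts for disjointness (Theorem 1). Charging disjoint sets to a product measure is the idea behind Kraft's inequality [12] and Shannon's bound on zero-error capacity [13]. Our induction over sections follows the usual proof of the Prékopa–Leindler inequality [14]. For a single set and a single measure, tensorization under box enlargement was studied by Bobkov [15] and Barthe [16]. To our knowledge, Theorem 1 and the resulting sharp bounds are new.

## 2 Background

### 2.1 Confidence-Based 2-Safety

A *network* is a continuous map $f$ from $\mathbb R^m$ to probability vectors over finitely many classes. A ReLU network followed by softmax is an example. We write $\operatorname{conf}(f(x))$ for the largest entry and $\operatorname{class}(f(x))$ for the first index attaining it. We fix a threshold $1/2<\kappa<1$ and tolerances $\epsilon_1,\dots,\epsilon_m>0$, and put $K=\prod_j[-\epsilon_j,\epsilon_j]$. "Tolerance $\epsilon$" means that all $\epsilon_j$ equal $\epsilon$.

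**Definition 1 (2-safety, robustness instance [1]).** A network $f$ is *2-safe* if
$$\forall x,x'.\quad x'-x\in K\ \wedge\ \operatorname{conf}(f(x))>\kappa\ \Longrightarrow\ \operatorname{class}(f(x))=\operatorname{class}(f(x')).$$

If the property holds on a box of inputs, clipping each feature to that box extends it to $\mathbb R^m$.

### 2.2 Coverage

Let $\mu$ be the input distribution. Let $D_i$ be the set of inputs of class $i$, and $A_i$ the subset of $D_i$ where the confidence exceeds $\kappa$. Put $p_i=\mu(D_i)$ and $a_i=\mu(A_i)$.

**Definition 2 (Coverage and balance).** The *coverage* of $f$ is $\operatorname{cov}(f)=\sum_i a_i$. The network is *$n$-balanced* if $p_i\le1/n$ for all $i$.

We assume that $\mu=\mu_1\times\dots\times\mu_m$, where each $\mu_j$ has a log-concave density. Uniform, Gaussian and Laplace features are examples.

### 2.3 Erosion

The *erosion* of an open set $B$ is the open set $B^-=\{x:x+K\subseteq B\}$. For sets in fewer coordinates we use the tolerances of those coordinates. Thus an interval $J=(\xi,\zeta)$ of feature $j$ has $J^-=(\xi+\epsilon_j,\zeta-\epsilon_j)$. Intervals may be unbounded.

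If $f$ is 2-safe, the sets $B_i=A_i+K$ are open and satisfy
$$A_i\subseteq B_i^-,\qquad B_i\subseteq D_i. \tag{1}$$
In particular, they are pairwise disjoint.

## 3 Coverage of Globally 2-Safe Networks

### 3.1 Reduction to a Single Feature

A *weight* is a concave nondecreasing function $\omega:[0,1]\to[0,1]$ with $\omega(1)=1$ and $\omega(x)\omega(y)\le\omega(xy)$. We use the weights
$$\omega(x)=(\theta+(1-\theta)x)^\gamma,\qquad 0\le\theta<1,\quad 0<\gamma\le1. \tag{2}$$
For $\gamma=1$ we have $\omega(xy)-\omega(x)\omega(y)=\theta(1-\theta)(1-x)(1-y)\ge0$. Taking powers gives the product inequality for the other values of $\gamma$.

**Theorem 1 (Tensorization).** *Let $\omega$ be a weight. For each $j$, let $\mu_j$ have a log-concave density, and let $\nu_j$ be a finite Borel measure on $\mathbb R$ such that*
$$\mu_j(J^-)\le\nu_j(J)\,\omega(\mu_j(J))\quad\text{for every open interval }J. \tag{3}$$
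*Put $\nu=\nu_1\times\dots\times\nu_m$. Then every open $B\subseteq\mathbb R^m$ satisfies*
$$\mu(B^-)\le\nu(B)\,\omega(\mu(B)). \tag{4}$$
*Consequently, every 2-safe network satisfies $\sum_{i:a_i>0}a_i/\omega(p_i)\le\nu(\mathbb R^m)$.*

*Proof.* See Appendix A.1.

For power weights, this reduction loses nothing. Define
$$\psi_j(J)=\mu_j(J^-)\,\mu_j(J)^{-\gamma},\qquad c_j(\gamma)=\sup\sum_J\psi_j(J).$$
The supremum ranges over all ways to cut $\mathbb R$ into open intervals at finitely many thresholds. Here and below, terms belonging to null sets count as zero.

**Theorem 2 (Product formula).** *For independent log-concave features and $0<\gamma\le1$,*
$$\sup_{f\text{ 2-safe}}\ \sum_i a_i\,p_i^{-\gamma}=\prod_{j=1}^m c_j(\gamma).$$
*The supremum allows any number of classes and is unchanged if restricted to ReLU networks. In particular, every $n$-balanced 2-safe network has $\operatorname{cov}(f)\le n^{-\gamma}\prod_jc_j(\gamma)$.*

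*Proof.* See Appendix A.2.

### 3.2 Uniform Features

A *half-box* is a product of $m$ intervals, each equal to $[0,1]$, $[0,\frac12]$ or $[\frac12,1]$.

**Theorem 3 (Uniform features).** *Let $\mu$ be uniform on $[0,1]^m$, let the tolerance satisfy $0<\epsilon\le1/4$, and put $\gamma=-\log_2(1-2\epsilon)$.*

*(a) Every 2-safe network satisfies*
$$\sum_i a_i\,p_i^{-\gamma}\le1. \tag{5}$$
*If it is $n$-balanced, then $\operatorname{cov}(f)\le n^{-\gamma}=(1-2\epsilon)^{\log_2n}$.*

*(b) If $2\le n\le2^m$, some 2-safe ReLU network with $n$ equally likely classes has coverage at least $(1-2\epsilon)^{\lceil\log_2n\rceil}$.*

*(c) Let $\epsilon<1/4$. If equality holds in (5), every decision region of positive probability is a half-box up to a $\mu$-null set. Conversely, every partition of the cube into half-boxes arises from a 2-safe ReLU network that attains equality.*

*Proof.* See Appendix A.3.

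By (c), the class chosen by an extremal network depends only on the leading bit of each feature. Inequality (5) also applies without balance. For every $p$, the probability of a confident prediction of some class with $p_i\le p$ is at most $p^\gamma$.

### 3.3 Gaussian Features

For Gaussian inputs, the auxiliary measure moves mass away from the origin by almost $\epsilon$. This shift adds to the erosion by $\epsilon$ and doubles the exponent.

**Theorem 4 (Gaussian features).** *Let $\mu$ be the standard Gaussian distribution on $\mathbb R^m$, and let the tolerance satisfy $0<\epsilon\le1$. Let $n=s^r$ with integers $s\ge2$ and $r\ge1$, and put $L=\sqrt{2\ln s}$.*

*(a) Suppose that $r=1$ and $m$ is arbitrary, or that $m\le rs$. Then every $n$-balanced 2-safe network has*
$$\operatorname{cov}(f)\le e^{-2\epsilon r(L-12)}.$$

*(b) If $m\ge rs$, some 2-safe ReLU network with $n$ equally likely classes has*
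$$\operatorname{cov}(f)\ge e^{-2\epsilon r(L+1)}.$$

*Proof.* See Appendix A.4.

### 3.4 Calibration

Let $X\sim\mu$ have a true label $Y$, and let $\operatorname{err}(f)$ be the probability of a wrong prediction. With $C=\operatorname{conf}(f(X))$, the expected calibration error [17] is
$$\operatorname{ECE}(f)=\mathbb E\,\big|\Pr[\operatorname{class}(f(X))=Y\mid C]-C\big|.$$
The next theorem assumes balance only of the labels.

**Theorem 5 (Calibration).** *Let $\mu,\epsilon,\gamma$ be as in Theorem 3, and suppose that every label has probability at most $1/n$. Every 2-safe network satisfies*
$$\operatorname{err}(f)+\operatorname{ECE}(f)\ge(1-\kappa)\big(1-n^{-\gamma/(1+\gamma)}\big).$$
*If $\operatorname{err}(f)=0$, then $\operatorname{ECE}(f)\ge(1-\kappa)(1-n^{-\gamma})$. When $n=2^k$ with $1\le k\le m$, there is a labelling for which this last bound is the infimum over error-free 2-safe ReLU networks.*

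*Proof.* See Appendix A.5.

## 4 Realization by ReLU Networks

All our constructions are partitions into convex polyhedra. The following lemma turns them into networks.

**Lemma 1 (Realization).** *Let $P_1,\dots,P_n$, with $n\ge2$, be disjoint nonempty open convex polyhedra that cover $\mathbb R^m$ up to a null set. There are 2-safe ReLU networks $f_\eta$, $0<\eta\le1$, with $P_i\subseteq D_i$ and $A_i=P_i^-$. As $\eta\to0$, their confidence tends to $1$ on $P_i^-$ and to $\kappa$ on $P_i\setminus P_i^-$.*

*Proof.* Write $P_i=\{M_i>0\}$, where $M_i$ is a minimum of affine functions $w\cdot x+w_0$ scaled so that $\sum_j|w_j|\epsilon_j=1$. Then $P_i^-=\{M_i>1\}$. Put $\Lambda=\ln\frac{\kappa(n-1)}{1-\kappa}>0$ and use the logits
$$z_i=\Lambda\min\{1,\operatorname{ReLU}(M_i)/\eta\}+\operatorname{ReLU}(M_i-1)/\eta.$$
Minima can be written with ReLUs. The logit $z_i$ is positive on $P_i$ and zero elsewhere. Hence class $i$ has confidence above $\kappa$ exactly when $z_i>\Lambda$, that is, on $P_i^-$. This gives 2-safety, and the limits follow from the formula. ∎

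## 5 Evaluation of the Bounds

Table 1 evaluates Theorem 3(a). The first and last columns are attained, up to rounding, once $m\ge\log_2 n$.

| Tolerance | $n=2$ | $n=10$ | $n=1024$ |
|---|---|---|---|
| 0.01 | 0.980 | 0.936 | 0.818 |
| 0.10 | 0.800 | 0.477 | 0.108 |
| 0.25 | 0.500 | 0.100 | 0.001 |

*Table 1: Upper bounds on the coverage of $n$-balanced networks with uniform inputs, rounded up.*

For ten equally likely labels, $\epsilon=0.1$ and $\kappa=0.75$, Theorem 5 gives $\operatorname{err}+\operatorname{ECE}>0.1$. Equivalently, an accurate and well-calibrated network can be 2-safe only for thresholds close to $1$. This limits what the threshold synthesis of [1] can return.

### 5.1 Discussion

**Fairness.** Consider the fairness instance of [1] with one categorical sensitive attribute, and two of its values $g\ne g'$. Define $A_i$ from $f(g,\cdot)$ and $D_i$ from $f(g',\cdot)$. The property then implies (1), which is all that our coverage bounds use. If the other features have distribution $\mu$ in both groups, balance in one group therefore limits coverage in the other.

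**Dependent features.** Suppose that inputs have the form $G(Z)$, where $Z$ is uniform or Gaussian and $G$ is $\ell$-Lipschitz in the maximum norm. If $f$ is 2-safe with tolerance $\epsilon$, then $f\circ G$ is 2-safe with tolerance $\epsilon/\ell$. Our upper bounds apply with that tolerance.

**Threats to validity.** An assumption on the distribution is necessary, since well-separated clusters admit full coverage. A restriction on $\epsilon$ in Theorem 3 is also necessary. As $\epsilon\to1/2$ the bound tends to zero, while a class $(-\infty,0.6)^m$ retains eroded volume at least $0.1^m$. Finally, the constant $12$ in Theorem 4 is not optimized, and the improvement over [5] stated there is asymptotic.

## 6 Conclusion

For independent log-concave features, the optimal weighted coverage of a confidence-based 2-safe network is a product of one-dimensional optima. The underlying inequality gives the exact coverage for $2^k$ balanced classes on the cube when $\epsilon\le1/4$, and the sharp leading exponent for Gaussian inputs when $\epsilon\le1$. These limits persist under any improvement of softmax abstractions, verifiers or training.

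On the cube, when $n$ is not a power of two, our bounds differ by a factor smaller than $1/(1-2\epsilon)$. We leave the exact value in that case open.

## A Appendix

### A.1 Proof of Theorem 1 (Tensorization)

Log-concavity enters only through the following coupling.

**Lemma 2.** *Let $\mu_1$ have a log-concave density $\varphi$, and let $J$ be an open interval with $\mu_1(J^-)>0$. There are random variables $T$ and $T'$, distributed as $\mu_1$ conditioned on $J^-$ and on $J$ respectively, with $|T-T'|\le\epsilon_1$.*

*Proof.* Let $J=(\xi,\zeta)$. The densities of $T+\epsilon_1$ and $T'$ are
$$g(x)\propto\varphi(x-\epsilon_1)\mathbf 1_{(\xi+2\epsilon_1,\zeta)}(x),\qquad \tilde g(x)\propto\varphi(x)\mathbf 1_{(\xi,\zeta)}(x).$$
For $x<y$ we have $g(x)\tilde g(y)\le g(y)\tilde g(x)$. Indeed, if the left side is positive, all four indicators equal one, and log-concavity gives $\varphi(x-\epsilon_1)\varphi(y)\le\varphi(y-\epsilon_1)\varphi(x)$.

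Integrating over $x\le t<y$ yields $\Pr[T+\epsilon_1\le t]\le\Pr[T'\le t]$ for every $t$. So each quantile of $T'$ is at most the corresponding quantile of $T$ plus $\epsilon_1$. By reflection, it is at least that quantile minus $\epsilon_1$. Couple the two variables by their quantiles. ∎

We prove (4) by induction on $m$. For $m=0$ the space is a single point, and the claim follows from $\omega(1)=1$.

For $m\ge1$, let $\mu'$ and $\nu'$ be the product measures on coordinates $2,\dots,m$. Define
$$B_t=\{y:(t,y)\in B\},\qquad C_t=\bigcap_{|t'-t|\le\epsilon_1}B_{t'},\qquad u(t)=\nu'(B_t),\qquad v(t)=\mu'(B_t).$$
By compactness, $C_t$ is open. The section of $B^-$ at $t$ is $C_t^-$. By Fatou's lemma, $u$ and $v$ are lower semicontinuous. Let $u^-(t)$ and $v^-(t)$ be their minima on $[t-\epsilon_1,t+\epsilon_1]$. The induction hypothesis gives
$$\mu'(C_t^-)\le\nu'(C_t)\,\omega(\mu'(C_t))\le u^-(t)\,\omega(v^-(t)). \tag{6}$$

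Let $\mathcal J_\lambda$ be the family of components of the open set $\{u>\lambda\}$. Then $\{u^->\lambda\}$ is the disjoint union of the sets $J^-$ for $J\in\mathcal J_\lambda$. Integrating (6), we get
$$\mu(B^-)\le\int_0^\infty\sum_{J\in\mathcal J_\lambda}\int_{J^-}\omega(v^-)\,d\mu_1\,d\lambda. \tag{7}$$

Fix $J$ with $\mu_1(J^-)>0$, and take $T,T'$ from Lemma 2. Since $v^-(T)\le v(T')$,
$$
\begin{aligned}
\int_{J^-}\omega(v^-)\,d\mu_1
&\le\mu_1(J^-)\,\mathbb E\,\omega(v(T'))\\
&\le\mu_1(J^-)\,\omega(\mathbb E\,v(T'))\\
&\le\nu_1(J)\,\omega(\mu_1(J))\,\omega(\mathbb E\,v(T'))\\
&\le\nu_1(J)\,\omega\Big(\int_Jv\,d\mu_1\Big)
\ \le\ \nu_1(J)\,\omega(\mu(B)).
\end{aligned}\tag{8}
$$
The last four steps use, in order, Jensen's inequality, assumption (3), the product inequality for $\omega$, and monotonicity. The resulting bound is trivial when $\mu_1(J^-)=0$. Substituting it into (7) proves (4), because
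$$\int_0^\infty\sum_{J\in\mathcal J_\lambda}\nu_1(J)\,d\lambda=\int u\,d\nu_1=\nu(B).$$

For a 2-safe network, (1) and (4) give $a_i\le\nu(B_i)\,\omega(p_i)$. The sets $B_i$ are disjoint, so the last claim follows by summation. ∎

### A.2 Proof of Theorem 2 (Product Formula)

Cut each axis at finitely many thresholds, and apply Lemma 1 to the resulting grid. If there are no thresholds, use a constant confident network. The cell $\prod_jJ_j$ contributes $\prod_j\psi_j(J_j)$ to the sum. Hence the supremum over ReLU networks is at least $\prod_jc_j(\gamma)$.

Each $c_j(\gamma)$ is at least $1$, so for the converse we may assume that all are finite. Fix $j$. Let $N(t)$ be the supremum of $\sum\psi_j(J)$ over finite families of disjoint open intervals contained in $(-\infty,t)$. Each such family extends to a cutting of $\mathbb R$. Thus $N$ is nondecreasing with values in $[0,c_j(\gamma)]$. Adding one interval to a family shows that
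$$N(\zeta)\ge N(\xi)+\psi_j((\xi,\zeta))\qquad(\xi<\zeta).$$

Let $\nu_j$ be the Lebesgue–Stieltjes measure of $N$. Its total mass is at most $c_j(\gamma)$, and $\nu_j([\xi,\zeta])\ge\psi_j((\xi,\zeta))$. Exhausting an open interval $J$ by compact intervals gives $\nu_j(J)\ge\psi_j(J)$. This is (3) for $\omega(x)=x^\gamma$, and Theorem 1 gives the upper bound.

Finally, $p_i\le1/n$ implies $a_i\le n^{-\gamma}a_ip_i^{-\gamma}$, which gives the bound on coverage. ∎

### A.3 Proof of Theorem 3 (Uniform Features)

**(a)** Here $0<\gamma\le1$. Put $\sigma=2^\gamma-\gamma$. Convexity gives $2^\gamma\le1+\gamma$, and $2^\gamma-2^{-\gamma}\ge2\gamma\ln2>\gamma$. Therefore
$$1-2\epsilon=2^{-\gamma}<\sigma\le1. \tag{9}$$
For each feature, take the probability measure
$$\nu_j=\sigma\mu_j+\tfrac{1-\sigma}2(\delta_0+\delta_1),$$
where $\delta_0$ and $\delta_1$ are point masses at the endpoints.

The function $h(b)=(b-\epsilon)b^{-\gamma}=b^{1-\gamma}-\epsilon b^{-\gamma}$ is strictly concave for $b>0$. It has $h(\frac12)=\frac12$ and $h'(\frac12)=\sigma$. Hence
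$$h(b)\le\tfrac{1-\sigma}2+\sigma b,\quad\text{with equality only at }b=\tfrac12. \tag{10}$$

Let $J$ be an open interval with $\mu_j(J^-)>0$, and put $b=\mu_j(J)$. There are three cases.

- If $J$ contains both $0$ and $1$, then $\psi_j(J)\le1=\nu_j(J)$.
- If $J$ contains exactly one of them, then $\psi_j(J)\le h(b)\le\nu_j(J)$ by (10). Equality requires $b=\frac12$.
- Otherwise $J\subseteq(0,1)$. By (9) and (10),
$$\psi_j(J)=h(b)-\epsilon b^{-\gamma}\le\tfrac{1-\sigma}2+\sigma b-\epsilon<\sigma b=\nu_j(J).$$

So (3) holds for $\omega(x)=x^\gamma$. Theorem 1 gives (5), and the bound on coverage follows as in A.2.

**(b)** Build a decision tree whose root is assigned $n$ leaves. A node at depth $j$ with $n'\ge2$ leaves splits feature $j+1$ at $t=\lceil n'/2\rceil/n'\in[\frac12,\frac23]$. It assigns $\lceil n'/2\rceil$ leaves to the lower side and the others to the upper side. Every leaf then has probability $1/n$, and the depth is $\lceil\log_2n\rceil$.

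Suppose that the eroded cells of the two subtrees have total volumes $V_1$ and $V_2$ in the remaining features. The corresponding volume at the node is
$$(t-\epsilon)V_1+(1-t-\epsilon)V_2\ge(1-2\epsilon)\min(V_1,V_2).$$
Induction and Lemma 1 give the claim.

**(c)** Now $\gamma<1$. We first prove the following statement by induction on $m$, the case $m=0$ being trivial.

> If $B$ is open and $\mu(B^-)=\nu(B)\mu(B)^\gamma>0$, then $B$ is a half-box up to a $\mu$-null set.

We use the notation of A.1. Equality must hold in (6) for $\mu_1$-almost every $t$. It must also hold between the two ends of (8) for almost every $\lambda$ and all $J\in\mathcal J_\lambda$. Since $\nu(B)>0$, we can choose such $\lambda>0$ and $J$ with $\nu_1(J)>0$. Then $\mu_1(J^-)>0$, and every step of (8) is an equality. Put $I=J\cap[0,1]$.

- The third step and the case analysis in (a) show that $I$ is $[0,1]$ or one of its halves, up to endpoints.
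- The last step shows that $v=0$ almost everywhere on $[0,1]\setminus I$.
- The second step and strict concavity show that $v$ equals a constant $v_*>0$ almost everywhere on $I$.
- The first step shows that $v^-(T)=v_*$ almost surely.

Call $t\in J^-\cap[0,1]$ *good* if $v^-(t)=v_*$ and equality holds throughout (6). Almost every point of this interval is good. For good $t$, the right side of (6) is positive, so $\mu'(C_t)=v_*$. By induction, $C_t$ equals a half-box $Q_t$ up to a null set.

If $t$ is good, $|t'-t|\le\epsilon$ and $v(t')=v_*$, then $B_{t'}$ contains $C_t$ and has the same measure. Hence $B_{t'}$ equals $Q_t$ up to a null set. Two distinct good points at distance below $\epsilon$ have such a $t'$ between them, so they have the same half-box. Good points are dense in an interval, and therefore $Q_t=Q$ is constant.

Finally, $T'$ is uniform on $I$ and almost surely lies within $\epsilon$ of the good point $T$. Thus $B=I\times Q$ up to a null set, which completes the induction.

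Now suppose that equality holds in (5). Summing over the classes with $a_i>0$, we have
$$1=\sum a_ip_i^{-\gamma}\le\sum\mu(B_i^-)\mu(B_i)^{-\gamma}\le\sum\nu(B_i)\le1.$$
Each of these $B_i$ is therefore a half-box up to a null set. Their union has full $\nu$-measure, and hence full $\mu$-measure because $\nu\ge\sigma^m\mu$. Since $B_i\subseteq D_i$, they agree with the decision regions up to null sets.

Conversely, take a partition of the cube into half-boxes. A single cell is realized by a constant network. Otherwise, extend the sides to $\mathbb R$, $(-\infty,\frac12)$ or $(\frac12,\infty)$, and apply Lemma 1. A cell with $k$ halved sides has
$$a_ip_i^{-\gamma}=(\tfrac12-\epsilon)^k2^{k\gamma}=2^{-k}=p_i,$$
and these numbers sum to one. ∎

### A.4 Proof of Theorem 4 (Gaussian Features)

Let $\mu_1$ be the standard normal distribution and $\varphi$ its density. We use the standard tail bounds $\mu_1((z,\infty))\le\sqrt{\pi/2}\,\varphi(z)$ and $z\,\mu_1((z,\infty))\le\varphi(z)$ for $z\ge0$. Put
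$$\gamma=\frac{4\epsilon}{L+12}\le\frac13,\qquad \tau=L+4,\qquad \epsilon'=\epsilon-2\gamma=\frac{\gamma\tau}4.$$
Let $\nu_1$ be the law of $Z+\epsilon'\operatorname{sign}(Z)$ for $Z\sim\mu_1$. We use this probability measure for every feature. An open interval $J$ with $J^-\ne\emptyset$ is *near* if $\operatorname{dist}(0,J^-)\le\tau$, and *far* otherwise.

**Lemma 3.** *A near interval satisfies $\psi_1(J)\le\nu_1(J)$. A far interval lies in $\{|x|\ge L+3\}$ and satisfies*
$$\mu_1(J^-)\le s^{-\gamma}\nu_1(J),\qquad \psi_1(J)\le\nu_1(J)+\int_J\big(e^{\gamma x^2/2}-1\big)\,d\mu_1.$$

*Proof.* Let $w(z)=\max\{0,z(z-2)/2\}$, which is nondecreasing for $z\ge0$. For a nonempty open interval $I$, let $\rho(I)$ be the sum of $\varphi$ over its finite endpoints, divided by $\mu_1(I)$. We claim that
$$\ln\frac1{\mu_1(I)}\le w(\operatorname{dist}(0,I))+2\rho(I). \tag{11}$$
If $0\in I$, the left side is at most $(1-\mu_1(I))/\mu_1(I)\le\sqrt{\pi/2}\,\rho(I)$. Otherwise let $y=\operatorname{dist}(0,I)$, so that $\rho(I)\ge\varphi(y)/\mu_1(I)\ge y$. Using $\ln x\le x/e$ and $\sqrt{2\pi}<e$, we obtain
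$$\ln\frac1{\mu_1(I)}\le\frac{y^2}2+\ln\big(\sqrt{2\pi}\,\rho(I)\big)\le\frac{y^2}2+\rho(I)\le\frac{y^2}2-y+2\rho(I).$$
This proves (11).

Now let $J=(\xi,\zeta)$, $J_t=(\xi+t,\zeta-t)$ and $z=\operatorname{dist}(0,J^-)$. For $\epsilon'\le t\le\epsilon$ we have $J^-\subseteq J_t\subseteq J$, so (11) gives
$$-\frac d{dt}\ln\mu_1(J_t)=\rho(J_t)\ge\frac12\Big(\ln\frac1{\mu_1(J)}-w(z)\Big).$$
Integrating over this range, whose length is $2\gamma$, yields
$$\psi_1(J)\le\mu_1(J_{\epsilon'})\,e^{\gamma w(z)}. \tag{12}$$

The map defining $\nu_1$ moves points by at most $\epsilon'$. Hence
$$\nu_1(J)\ge\mu_1(J_{\epsilon'}). \tag{13}$$
Together with (12), this settles the case $z\le2$.

If $z>2$, we may assume by symmetry that $J$ lies to the right of the origin. Then $\xi=z-\epsilon\ge z-1>\epsilon'$. The translate $J_{\epsilon'}-2\epsilon'$ consists of positive points, and the map sends it into $J$. For $x\in J_{\epsilon'}$ we have $\varphi(x-2\epsilon')/\varphi(x)=e^{2\epsilon'(x-\epsilon')}\ge e^{2\epsilon'\xi}$. Therefore
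$$\nu_1(J)\ge e^{\gamma\tau(z-1)/2}\,\mu_1(J_{\epsilon'}). \tag{14}$$

For $2<z\le\tau$ we have $w(z)\le\tau(z-1)/2$. So (12) and (14) settle the remaining near intervals.

For $z>\tau$, the factor in (14) is at least $e^{\gamma L^2/2}=s^\gamma$, which gives the first inequality for far intervals. Moreover, every $x\in J$ has $|x|\ge z-1\ge L+3$, and $w(z)\le(z-1)^2/2\le x^2/2$. The second inequality now follows from (12) and (13). ∎

**(a), case $r=1$.** Here $s=n$. Take the weight (2) with $\theta=1/n$. It satisfies $\omega(x)\ge\max(x,1/n)^\gamma$, so Lemma 3 gives (3) for both near and far intervals. By Theorem 1, in every dimension,
$$\operatorname{cov}(f)\le\omega(1/n)\le(2/n)^\gamma=e^{-\gamma(L^2/2-\ln2)}. \tag{15}$$

**(a), case $m\le rs$.** Put $E(x)=(1-\gamma)x^2/2-x$ and $x_0=L+3$. Sum Lemma 3 over the intervals of a cutting of $\mathbb R$. Using $e^y-1\le ye^y$ and $x^2\le e^x$ for $x,y\ge0$, we get
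$$c_1(\gamma)-1\le2\int_{x_0}^\infty\big(e^{\gamma x^2/2}-1\big)\varphi(x)\,dx\le\frac\gamma{\sqrt{2\pi}}\int_{x_0}^\infty e^{-E(x)}\,dx.$$
Since $\gamma x_0\le4$, we have $E(x_0)\ge x_0^2/2-3x_0=(L^2-9)/2$. Also $E'(x)\ge1$ for $x\ge3$. The last integral is thus at most $e^{9/2}/s$, and $c_1(\gamma)\le1+36\gamma/s$. Theorem 2 gives
$$\operatorname{cov}(f)\le n^{-\gamma}e^{36\gamma m/s}\le e^{-r\gamma(L^2/2-36)}. \tag{16}$$

Both (15) and (16) imply the stated bound, because
$$\gamma\Big(\frac{L^2}2-36\Big)=2\epsilon\,\frac{L^2-72}{L+12}\ge2\epsilon(L-12).$$

**(b)** Divide $rs$ of the features into $r$ blocks of size $s$. Classify an input by the position of the largest feature in each block. This gives $s^r$ equally likely convex polyhedra. An input lies in an eroded cell exactly when, in every block, the largest feature exceeds all others by more than $2\epsilon$.

Let $\Phi$ be the normal distribution function, and $M$ the maximum of $s$ independent standard normal variables. For one block, the probability of this event is
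$$s\int\varphi(x+2\epsilon)\,\Phi(x)^{s-1}\,dx=\mathbb E\,e^{-2\epsilon M-2\epsilon^2}\ge e^{-2\epsilon(L+1)}.$$
The inequality uses Jensen's inequality, the standard bound $\mathbb EM\le\sqrt{2\ln s}$, and $\epsilon\le1$. The blocks are independent, and Lemma 1 supplies the network. ∎

### A.5 Proof of Theorem 5 (Calibration)

Let $H$ be the event $C>\kappa$, and $R$ the event that the prediction is correct. Restricting the expectation that defines ECE to the complement $\bar H$ gives
$$\operatorname{ECE}(f)\ge\Pr[R\cap\bar H]-\kappa\Pr[\bar H].$$
Adding the error, we obtain
$$\operatorname{err}(f)+\operatorname{ECE}(f)\ge(1-\kappa)\Pr[\bar H]+\Pr[\bar R\cap H]\ge(1-\kappa)\big(1-\Pr[R\cap H]\big). \tag{17}$$

Put $\alpha=1/(1+\gamma)$. Hölder's inequality and (5) give
$$\sum_ia_i^\alpha=\sum_i\big(a_ip_i^{-\gamma}\big)^\alpha p_i^{1-\alpha}\le1.$$
Every label has probability at most $1/n$, so
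$$\Pr[R\cap H]\le\sum_i\min(a_i,1/n)\le n^{-(1-\alpha)}\sum_ia_i^\alpha\le n^{-\gamma/(1+\gamma)}.$$
Together with (17), this proves the first bound.

An error-free network is $n$-balanced. Theorem 3(a) then gives $\Pr[R\cap H]\le n^{-\gamma}$, and (17) proves the second bound.

For tightness, let $n=2^k$, and let $Y$ record which of the first $k$ features exceed $\frac12$. Apply Lemma 1 to these $n$ cells. The networks $f_\eta$ are error-free and have coverage $n^{-\gamma}$. By dominated convergence,
$$\operatorname{ECE}(f_\eta)=1-\mathbb E\,C\ \longrightarrow\ (1-\kappa)(1-n^{-\gamma})\qquad(\eta\to0).\qquad∎$$
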